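# On the Limits of Empirical Directions for Dimension Reduction

Claude

*Autonomous unpublished manuscript*

Directional regression estimates the central space by regressing the difference of two predictor vectors on the two responses. It is exhaustive under conditions on the predictor and the inverse moments. We show that no other use of the same information can be exhaustive in general. For any two nonzero subspaces of equal dimension, we construct binary regressions that have these central spaces and share the joint distribution of the difference and the two responses. Their predictor densities are positive and have exponential tails. If slightly heavier tails and a disconnected support are allowed, then even the differences within triples cannot beat random guessing in the minimax sense, although the linearity and constant variance conditions hold. The differences within quadruples identify the central space whenever the predictor density is square integrable. Thus, for bounded densities, the number of observations that must be compared jointly is exactly four, and is exactly three under an exponential moment. The two main constructions have piecewise constant links.

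KEY WORDS: Central space; Directional regression; Distance covariance; Exhaustive estimation; Homometric distributions.

## 1. INTRODUCTION

Consider the regression of a real response $Y$ on a predictor $X\in\mathbb R^p$, where $p\ge2$. A subspace with orthogonal projection $P$ is a dimension reduction space if $Y\perp\!\!\!\perp X\mid PX$. A dimension reduction space that is contained in all others is called the central space, $\mathcal S_{Y|X}$ (Cook 1998). A method is unbiased if its population target lies in $\mathcal S_{Y|X}$, and exhaustive if the two are equal.

Li, Zha, and Chiaromonte (2005) proposed estimating this space from the differences between observed predictors, which they called empirical directions. Li and Wang (2007) developed the idea into directional regression (DR). With $(\widetilde X,\widetilde Y)$ an independent copy of $(X,Y)$, DR uses the second moment of $X-\widetilde X$ given $(Y,\widetilde Y)$. It is unbiased under the linearity and constant variance conditions. It is exhaustive if, in addition, each direction in the central space has a nonconstant first or second inverse moment.

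One might hope to remove these conditions by using the whole distribution of $(X-\widetilde X,Y,\widetilde Y)$. Several methods draw on more of that distribution than DR does. Maximum rank correlation identifies a monotone single index without the linearity condition (Han 1987). Distance covariance identifies the central space when the relevant and irrelevant components of $X$ are independent (Sheng and Yin 2013, 2016). On the negative side, Liu and Ruan (2024) showed that, for each choice of kernels in a broad class, there is a regression in which maximizing the Hilbert–Schmidt independence criterion (HSIC) discards a relevant variable. Such a result leaves open whether a different criterion would succeed.

In this article we show that the required information can be absent from the distribution itself. One pair of single-index regressions, with positive densities and exponential tails, defeats every method of this kind at once. We then determine how many observations must be compared jointly. For bounded predictor densities the answer is four, and it falls to three under an exponential moment.

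The question is related to the phase problem of crystallography, where distributions with the same law of differences are called homometric (Rosenblatt and Seymour 1982). Triple correlations determine a function up to translation under suitable conditions on its Fourier transform (Adler and Konheim 1962; Yellott and Iverson 1992). In general, no fixed order does so (Jaming and Kolountzakis 2003, thm. 2.4). These results concern recovery of the entire distribution and do not settle our question. Indeed, order four recovers the central space even when it does not recover the distribution. Our counterexamples must be homometric while obeying *different* conditional independence relations.

Section 2 defines the distributions under study. Sections 3 and 4 give the negative results for pairs and triples, and Section 5 gives the matching positive results. The proofs are collected in the Appendix.

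## 2. DIRECTIONAL DISTRIBUTIONS

Let $(X^{(a)},Y^{(a)})$, $a=1,\dots,r$, be independent copies of $(X,Y)$. The *directional distribution of order $r$*, written $\Pi_r$, is the law of
$$
\big(X^{(2)}-X^{(1)},\dots,X^{(r)}-X^{(1)};\ Y^{(1)},\dots,Y^{(r)}\big).
$$
For a Borel set $A$, let $\varphi_A(t)=E[e^{\mathrm i t^TX}\mathbf 1(Y\in A)]$. Knowing $\Pi_r$ is equivalent to knowing all products
$$
\varphi_{A_1}(t_1)\cdots\varphi_{A_r}(t_r),\qquad t_1+\dots+t_r=0. \tag{1}
$$
Clearly $\Pi_{r+1}$ determines $\Pi_r$. Equality of $\Pi_r$ between two regressions is preserved by a common linear map of the predictor, by adding independent noise with a common law, and by a common randomization of the response. It is also preserved by stacking independent regressions.

Many population targets depend only on $\Pi_2$. With $D=X-\widetilde X$, $\mu=E(X)$, and $\Sigma=\operatorname{var}(X)$, we have $E(DD^T)=2\Sigma$ and
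$$
E(D|Y)=E(X|Y)-\mu,\qquad E(DD^T|Y)=E[(X-\mu)(X-\mu)^T|Y]+\Sigma .
$$
Hence this is true of sliced inverse regression (Li 1991), sliced average variance estimation (Cook and Weisberg 1991), and their combinations, as well as of DR and simple contour regression. The squared distance covariance of $\beta^TX$ and $Y$ is $E[\|\beta^TD\|\,k(Y,\widetilde Y)]$, where $k$ is the doubly centered version of $|y-\tilde y|$. So $\Pi_2$ determines it for every $\beta$. The same holds for rank correlation and for HSIC with a translation-invariant kernel on the predictor.

Let $Z=\Sigma^{-1/2}(X-\mu)$, and let $P$ project onto $\mathcal S_{Y|Z}$. Li and Wang (2007, thm. 1) assume, for each $v\perp\mathcal S_{Y|Z}$, that

- (L) $E(v^TZ|PZ)$ is linear in $Z$, and
- (C) $\operatorname{var}(v^TZ|PZ)$ is constant.

The following lemma lets us compute central spaces. Write $e_1,\dots,e_p$ for the standard basis. If $X$ has density $f$, put $f_A(x)=f(x)\Pr(Y\in A|X=x)$.

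**Lemma 1.** Suppose that $X$ has a density.

a. A subspace $\mathcal V$ is a dimension reduction space if and only if, for every $A$ and every $d\perp\mathcal V$,
$$
W_{A,d}(x):=f_A(x)f(x+d)-f(x)f_A(x+d)=0\quad\text{for almost every }x. \tag{2}
$$

b. Let $X=K+U$, where $K\in\mathbb Z^p$ and $U$ is uniform on $[-1/2,1/2]^p$, independently of $(K,Y)$. Let $d$ be orthogonal to a dimension reduction space. If $k,k'$ are in the support of $K$ and $\|k'-k-d\|_\infty<1$, then $Y|K=k$ and $Y|K=k'$ have the same law.

c. If the vector $K$ in part b has support $\mathbb Z^p$, then the central space exists. It is spanned by those $e_j$ for which the law of $Y|K=k$ depends on $k_j$.

## 3. NONIDENTIFIABILITY FROM PAIRS

We begin with a simple example. If $N$ is independent of $(V,Y)$, then $(V+N,Y)$ and $(V-N,Y)$ have the same $\Pi_2$, because $N-\widetilde N$ is symmetric. This classical way of producing homometric distributions (Rosenblatt and Seymour 1982) can change the central space.

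**Proposition 1.** There are two binary regressions with the same $\Pi_2$ whose central spaces are $\operatorname{span}(e_1)$ and $\mathbb R^p$. Both satisfy (L) and (C), and both predictors are sub-Gaussian with bounded densities and convex supports. DR is exhaustive for the first regression.

Thus $\Pi_2$ reveals neither the dimension of the central space nor whether DR has found all of it. The example still leaves room for a method that is told the dimension, or that aims only to find one relevant direction. The next theorem excludes both.

**Theorem 1.** Let $\mathcal S$ and $\mathcal S'$ be nonzero subspaces of $\mathbb R^p$ of the same dimension. There are two binary regressions such that

a. their central spaces are $\mathcal S$ and $\mathcal S'$;

b. both predictor densities satisfy $0<f(x)\le Ce^{-c\|x\|}$ for all $x$ and some $c,C>0$; and

c. they have the same $\Pi_2$.

Take $\mathcal S$ and $\mathcal S'$ to be distinct lines. A functional of $\Pi_2$ that is unbiased at both regressions must return $\{0\}$. An estimator whose probability limit depends only on $\Pi_2$ is inconsistent for at least one of them, even when the dimension is known to be one. The theorem does not assert (L) or (C) for these regressions.

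The core of the proof is a regression on $\mathbb Z^2$ in which $Y$ depends only on the first coordinate, yet $\Pi_2$ is unchanged when the coordinates are exchanged. Let $F(i,j)\in\mathbb R^2$ encode the masses of the two classes, and let $F^\sharp(i,j)=F(j,i)$. We solve
$$
F^\sharp-F=\epsilon\,\kappa*(F+F^\sharp), \tag{3}
$$
where $*$ is convolution and $\kappa$ is real and odd. Since the Fourier transform $\hat\kappa$ is imaginary, the transforms of $F^\sharp$ and $F$ differ by the factor $(1+\epsilon\hat\kappa)/(1-\epsilon\hat\kappa)$, which has modulus one. The difficulty is to make every mass positive while keeping the class proportions a function of $i$ alone. We do this by perturbing a distribution on the diagonal, where either coordinate is sufficient.

## 4. NONIDENTIFIABILITY FROM TRIPLES

If the tails may be slightly heavier than exponential, a stronger failure occurs. It extends to triples, persists under (L) and (C), and is not cured by knowing the distribution of $X$. For $I\subset\{1,\dots,p\}$, let $\mathcal S_I=\operatorname{span}\{e_j:j\in I\}$.

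**Theorem 2.** There are a predictor $X$ and binary responses $Y_I$, indexed by the nonempty sets $I$, such that

a. $X$ has a bounded density, mean $0$, and covariance $I_p$, and $E\exp(\|X\|^\alpha)<\infty$ for every $0<\alpha<1$;

b. the central space of $Y_I$ on $X$ exists and equals $\mathcal S_I$;

c. every polynomial in the coordinates outside $I$ has constant conditional mean given the coordinates in $I$, so that (L) and (C) hold; and

d. all of the regressions $(X,Y_I)$ have the same $\Pi_3$.

If only the sets $I$ containing $1$ are required, then the density of $X$ can be taken positive everywhere.

For the full family, our predictor has disconnected support. DR returns $\{0\}$ on this family, and so must every unbiased functional of $\Pi_3$. Hence no method based on pairs or triples is exhaustive under (L) and (C) alone. Some further assumption, such as the one in theorem 3 of Li and Wang (2007), is unavoidable.

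The theorem also gives an exact minimax risk. Suppose that the data are $n$ independent draws from $\Pi_3$. This is the situation when observations come in groups of three and the predictors are centered within groups to remove unknown offsets. Following Li and Wang (2007), we measure error by the squared Frobenius distance between projections. Let $P_I$ project onto $\mathcal S_I$.

**Corollary 1.** Let $1\le q<p$. For the full family in Theorem 2 and every $n$,
$$
\inf_{\widehat P}\ \max_{|I|=q}\ E_I\|\widehat P-P_I\|^2=2q(1-q/p).
$$
The infimum is over all possibly randomized estimators of a rank-$q$ projection, which may use the distribution of $X$. It is attained by ignoring the data and choosing a uniformly random subspace. For the family with positive density, the corresponding minimax risk is at least $2(q-1)(p-q)/(p-1)$.

## 5. CONDITIONS FOR IDENTIFICATION

Since no fixed order determines a density up to translation, one might expect Theorem 2 to extend to every order. It does not.

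**Theorem 3.** Two regressions have the same dimension reduction spaces in each of the following cases.

a. They have the same $\Pi_4$, and both predictors have square-integrable densities.

b. They have the same $\Pi_3$, and one predictor satisfies $Ee^{c\|X\|}<\infty$ for some $c>0$.

c. They have the same $\Pi_2$, both predictor densities are bounded and positive, and both have the form $Y=m(X)+\varepsilon$ with $\varepsilon\perp\!\!\!\perp X$ and $EY^2<\infty$.

Part a holds because (2) is quadratic in the distribution, and its squared Fourier modulus is invariant under translation. In effect, it compares two empirical directions that are nearly equal. Part b is the classical uniqueness argument for triple correlations (compare Kotlarski 1967; Yellott and Iverson 1992), included to show that the negative results are sharp. In particular, $\alpha=1$ is impossible in Theorem 2. Part c shows that Theorem 1 has no counterpart among additive-error models with finite variance.

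Proposition 1 and Theorems 2 and 3 together give the exact orders.

**Corollary 2.** Consider the regressions that have a bounded predictor density and a central space. The least $r$ for which $\Pi_r$ determines the central space throughout this class is $4$. In the subclass where $X$ has an exponential moment, it is $3$. Both values are unchanged if finite second moments, (L), and (C) are also imposed.

## 6. CONCLUDING REMARKS

The complete indexed set of empirical directions determines the sample up to translation. The loss identified here occurs when the directions are pooled one at a time, or one triangle at a time. Procedures that combine many observations in local neighborhoods, such as general contour regression (Li et al. 2005) and minimum average variance estimation (Xia, Tong, Li, and Zhu 2002), are not subject to our bounds.

Our negative results concern the worst case. If $X$ is known to be normal, for example, then (1) shows that $\Pi_2$ determines the regression up to translation. We have not determined whether Theorem 1 holds with sub-Gaussian tails or smooth links. We also leave open whether $\Pi_3$ determines a central space known to be one-dimensional when the density is only assumed bounded and positive.

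## APPENDIX: PROOFS

### Proof of Lemma 1

Let $P$ project onto $\mathcal V$. If $\mathcal V$ is a dimension reduction space, then $f_A(x)=m_A(Px)f(x)$ almost everywhere for some $m_A$, and (2) follows. Conversely, integrate (2) over $d\in\mathcal V^\perp$. By Fubini's theorem,
$$
f_A(x)\bar f(Px)=f(x)\bar f_A(Px)\quad\text{almost everywhere},
$$
where bars denote marginal densities on $\mathcal V$. Since $0<\bar f(PX)<\infty$ almost surely, $\Pr(Y\in A|X)$ is a function of $PX$.

For part b, apply (2) on the set of $x$ in the unit cube around $k$ for which $x+d$ is in the cube around $k'$. This set has positive volume.

For part c, the stated span is clearly a dimension reduction space. If a dimension reduction space $\mathcal V$ omits $e_j$, then there is a $d\perp\mathcal V$ with $d_j>0$ and $\|d\|_\infty<1$. Part b, with $k'=k+e_j$, shows that the conditional law does not depend on $k_j$.

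### Proof of Proposition 1

Let $\nu_0=\mathrm N(0,1)$, and let $\nu_1$ be the equal mixture of $\mathrm N(\pm3/5,16/25)$. Both are symmetric with variance 1. Let $V=(J_1,M_1)$, where $J_1$ is a fair Bernoulli variable and, given $J_1$, the vector $M_1$ has $p-1$ independent $\nu_{J_1}$ coordinates. Let $N=(J_2,M_2)$ be an independent copy of $V$, and let $U$ be an independent uniform variable on $[-1/2,1/2]$. Set
$$
\Pr(Y=1|V,N,U)=(1+J_1)/3,\qquad X^\pm=V\pm N+Ue_1 .
$$
The two regressions have the same $\Pi_2$. Each predictor is sub-Gaussian, with a bounded density that is positive on three adjacent slabs.

The first coordinate of $X^+$ determines $J_1+J_2$. Given $(J_1,J_2,U,Y)$, the other coordinates are independent with law $\nu_{J_1}*\nu_{J_2}$. This law depends only on $J_1+J_2$, and has mean 0 and variance 2. Hence $\Pr(Y=1|X^+)$ equals $1/3$, $1/2$, and $2/3$ on the three slabs. By Lemma 1a the central space is $\operatorname{span}(e_1)$, and (L) and (C) hold. Since $E(X_1^+|Y)$ is nonconstant, DR is exhaustive.

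For $X^-$, the conditional probability is $1/3$ and $2/3$ on the outer slabs. On the middle slab $J_1=J_2$, and the conditional probability is
$$
\frac13+\frac13\,\frac{\prod_{j\ge2}\ell(x_j)}{1+\prod_{j\ge2}\ell(x_j)},
$$
where $\ell$ is the ratio of the densities of $\nu_1*\nu_1$ and $\nu_0*\nu_0$. Let $d$ be orthogonal to a dimension reduction space. Applying (2) to small multiples of $d$ across the slab boundaries gives $d_1=0$. Within the middle slab it gives $\sum_{j\ge2}d_j(\log\ell)'(x_j)=0$ for all $x$. Because $\ell$ is smooth, even, and nonconstant, $(\log\ell)'$ is nonconstant. Thus $d=0$. The central space is $\mathbb R^p$, and (L) and (C) hold vacuously.

### Proof of Theorem 1

*Step 1: A convolution bound.* Define the distinct numbers
$$
\lambda_0=0,\quad\lambda_1=2,\quad\lambda_2=4,\quad\lambda_j=3+1/j\ \ (j\ge3),\quad\lambda_{-j}=-\lambda_j .
$$
Let $v_0=(0,1)^T$ and $v_i=(1,\lambda_i)^T$ for $i\ne0$, and write $[i,j]=\det(v_i,v_j)$. Thus $[i,j]=\lambda_j-\lambda_i$ if $ij\ne0$, and $[i,0]=-[0,i]=1$ if $i\ne0$. With $\Delta(i,j)=|\lambda_i-\lambda_j|$, we have
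$$
\Delta(i,j)/4\le|[i,j]|\le\Delta(i,j)\le8 .
$$
Put $\rho(n)=e^{-n}(1+n)^{-5}$ and $\omega(i,j)=\rho(|i|+|j|)$. Below, $C$ and the constants in $O(\cdot)$ do not depend on the lattice point. We claim that, for $i\ne j$,
$$
\sum_{k,l}|[i-k,j-l]|\,\omega(i-k,j-l)\,\omega(k,l)\,\big(|[j,k]|+|[j,l]|\big)\le C\,|[i,j]|\,\omega(i,j). \tag{A.1}
$$

The spacing of the $\lambda_i$ gives $\Delta(i,j)\ge C^{-1}(1+|i|)^{-2}$ for all $j\ne i$. Also,
$$
\Delta(i,i-h)\le C(1+|h|)^2(1+|i|)^{-2}.
$$
Indeed, if $|i|\ge2|h|+6$, then the left side is $|h|/(|i||i-h|)\le2|h|/i^2$. Otherwise the bound $\Delta\le8$ suffices. Consequently, for $i\ne j$, both $\Delta(i,i-h)$ and $\Delta(j,j-h)$ are at most $C(1+|h|)^2\Delta(i,j)$.

For a term in (A.1), let $n=\min(|k|+|l|,\ |i-k|+|j-l|)$. If $n=|k|+|l|$, the triangle inequality bounds $\Delta(i-k,j-l)$ by $C(1+n)^2\Delta(i,j)$. In the other case it gives the same bound for $\Delta(j,k)+\Delta(j,l)$. In either case, the product of the bracket factors is at most $C(1+n)^2|[i,j]|$. Moreover,
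$$
\omega(i-k,j-l)\,\omega(k,l)\le32\,(1+n)^{-5}\omega(i,j),
$$
and at most $8(n+1)$ terms have a given $n$. Summing over $n$ proves (A.1).

*Step 2: A positive first-order solution.* Call $\kappa:\mathbb Z^2\to\mathbb R$ *admissible* if
$$
\kappa(-i,-j)=\kappa(j,i)=-\kappa(i,j),\qquad|\kappa(i,j)|\le C|[i,j]|\,\omega(i,j).
$$
For admissible $\kappa$ and weights $w_s=O(\omega(s,s))$, define
$$
g(\kappa,w)(i,j)=\frac1{[i,j]}\sum_sw_s\,\kappa(i-s,j-s)\,[j,s],\qquad i\ne j .
$$
This is bilinear in $(\kappa,w)$, and is $O(\omega)$ by (A.1). We construct an admissible $\kappa$ and strictly positive weights for which
$$
\inf_{i\ne j}\ g(\kappa,w)(i,j)/\omega(i,j)>0. \tag{A.2}
$$

Let $w^*$ be the unit mass at $s=0$. For $ij\ne0$ and $c\ne0$,
$$
g(\kappa,w^*)(i,j)=\frac{\kappa(i,j)}{[i,j]},\qquad g(\kappa,w^*)(0,c)=-\kappa(0,c),\qquad g(\kappa,w^*)(c,0)=0. \tag{A.3}
$$
If instead $w_0=0$, then
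$$
\begin{aligned}
g(\kappa,w)(c,0)&=\sum_sw_s\,\kappa(-s,c-s),\\
g(\kappa,w)(0,c)&=\sum_sw_s\,\kappa(-s,c-s)(\lambda_c-\lambda_s).
\end{aligned} \tag{A.4}
$$
The mass $w^*$ will give positivity off the axes, and two further masses will give it on the axes. For $c\ge1$, set
$$
\kappa_0(1,c+1)=5\rho(c),\qquad\kappa_0(c+2,2)=\rho(c).
$$
Extend $\kappa_0$ by the two symmetries, and let it vanish elsewhere. The unordered pairs just listed are distinct, so this is consistent. Since $[1,c+1]\ge1$ and $[c+2,2]\ge2/3$, the kernel $\kappa_0$ is admissible and $\kappa_0(i,j)/[i,j]\ge0$. It vanishes unless $ij>0$.

Let $w^0$ place unit masses at $s=-1$ and $s=2$, and put $g_0=g(\kappa_0,w^0)$. For $c\ge1$, the entries needed in (A.4) at $c$ are
$$
\kappa_0(1,c+1)=5\rho(c),\qquad\kappa_0(-2,c-2)=5\rho(1)\,\mathbf 1(c=1),
$$
and those needed at $-c$ are
$$
\kappa_0(1,1-c)=0,\qquad\kappa_0(-2,-c-2)=\rho(c).
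$$
Therefore $g_0(\pm c,0)\ge\rho(c)$. Furthermore,
$$
\begin{aligned}
g_0(0,1)&=5\rho(1)(4-2)=10\rho(1),\\
g_0(0,c)&=5\rho(c)(\lambda_c+2)\ge10\rho(c)\quad(c\ge2),\\
g_0(0,-c)&=-\rho(c)(\lambda_c+4)\ge-8\rho(c)\quad(c\ge1).
\end{aligned}
$$
Hence $g_0(0,c)+g_0(0,-c)\ge2\rho(c)$.

Next put
$$
\kappa_1(i,j)=\kappa_0(i,j)+\delta\,[i,j]\,\omega(i,j)\mathbf 1(ij\ne0),\qquad w^1_s=w^0_s+\delta\,\omega(s,s)\mathbf 1(s\ne0).
$$
The kernel $\kappa_1$ is admissible because $\lambda$ is odd. By bilinearity, $g_1=g(\kappa_1,w^1)$ equals $g_0+O(\delta\omega)$. Fix $\delta>0$ so small that, for all $c\ne0$,
$$
g_1(c,0)\ge\rho(|c|)/2,\qquad g_1(0,c)+g_1(0,-c)\ge\rho(|c|). \tag{A.5}
$$
Define an admissible $\kappa_2$, supported on the axes, by
$$
\kappa_2(0,c)=-\kappa_2(c,0)=\{g_1(0,c)-g_1(0,-c)\}/2 .
$$
Take $\kappa=\kappa_1+\eta\kappa_2$ and $w=w^*+\eta w^1$ with $\eta>0$. Then every $w_s$ is positive, and
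$$
g(\kappa,w)=g(\kappa_1,w^*)+\eta\{g(\kappa_2,w^*)+g_1\}+O(\eta^2\omega).
$$
By (A.3), the first term is at least $\delta\omega$ off the axes and vanishes on them. The expression in braces is $O(\omega)$, and by (A.3) and (A.5) it is at least $\omega/2$ on the axes. Thus (A.2) holds for a small $\eta$, which we now fix.

*Step 3: An exact solution.* Consider the Banach space of functions $h(i,j)$, $i\ne j$, with norm $\sup|h|/\omega$. By (A.1), the operator
$$
(\mathcal Lh)(i,j)=\frac1{[i,j]}\sum_{k\ne l}\kappa(i-k,j-l)\big\{h(k,l)[j,k]+h(l,k)[j,l]\big\}
$$
is bounded on this space. For small $\epsilon>0$, the Neumann series gives a solution of
$$
h=g(\kappa,w)+\epsilon\mathcal Lh \tag{A.6}
$$
with $h=g(\kappa,w)+O(\epsilon\omega)$. By (A.2), we can fix $\epsilon$ so that $h>0$. Define
$$
F(s,s)=w_sv_s/2,\qquad F(i,j)=\epsilon h(i,j)v_i\quad(i\ne j).
$$
Every $F(i,j)$ is a positive multiple of $v_i$, and $F=O(\omega)$.

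Let $R=\kappa*(F+F^\sharp)$. Because $F+F^\sharp$ is symmetric in its arguments and $\kappa$ is antisymmetric, $R(j,i)=-R(i,j)$. In particular, $R$ vanishes on the diagonal. For $i\ne j$, equation (A.6) at $(i,j)$ and at $(j,i)$ reads
$$
\det(v_j,R(i,j))=[i,j]\,h(i,j),\qquad\det(v_i,R(i,j))=[i,j]\,h(j,i).
$$
Since $v_i$ and $v_j$ are linearly independent, $R(i,j)=h(j,i)v_j-h(i,j)v_i$. This proves (3).

*Step 4: The regressions.* With a common normalizing constant, set
$$
\Pr\{K=(i,j),Y=1\}\propto(5,1)F(i,j),\qquad\Pr\{K=(i,j),Y=0\}\propto(6,1)F(i,j).
$$
All masses are positive, since $\lambda_i\ge-4$, and all are $O(e^{-|i|-|j|})$. The conditional probability of $Y=1$ is $(5+\lambda_i)/(11+2\lambda_i)$ for $i\ne0$ and $1/2$ for $i=0$. It is a nonconstant function of $i$ alone.

By (3), exchanging the coordinates multiplies both $\varphi_{\{0\}}$ and $\varphi_{\{1\}}$ by the same function of modulus one. By (1), the regressions of $Y$ on $(K_1,K_2)$ and on $(K_2,K_1)$ have the same $\Pi_2$.

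Now choose a basis $b_1,\dots,b_p$ in which $\mathcal S=\operatorname{span}\{b_j:j\in I\}$ and $\mathcal S'=\operatorname{span}\{b_j:j\in I'\}$. Match each $i\in I\setminus I'$ with a different $i'\in I'\setminus I$. Build two lattice regressions from independent blocks, as follows.

- For a matched pair $(i,i')$, use a copy of $(K_1,K_2,Y)$ in the first regression and of $(K_2,K_1,Y)$ in the second.
- For an index in $I\cap I'$, use a copy of $(K_1,Y)$ in both.
- For any other index, use a copy of $K_1$ with no response.

Let the final response be one of the block responses, selected uniformly and independently. Add uniform noise on the unit cube to the lattice predictor, call the result $W$, and define $X$ by $b_j^TX=W_j$. These operations preserve equality of $\Pi_2$, and part b holds. By Lemma 1c, the central spaces for $W$ are $\mathcal S_I$ and $\mathcal S_{I'}$. Those for $X$ are therefore $\mathcal S$ and $\mathcal S'$.

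### Proof of Theorem 2

We build a periodic family and multiply it by a band-limited envelope. Band-limited functions are a standard source of nonuniqueness for higher-order correlations (Yellott and Iverson 1992; Jaming and Kolountzakis 2003).

*Step 1: One block.* Let $n,n'\ge7$. For $(a,b)\in\mathbb Z_n\times\mathbb Z_{n'}$, write $\theta=2\pi a/n$ and $\tau=2\pi b/n'$. Put
$$
T=1+\tfrac12\sin\theta\cos\tau,\qquad H_\phi=\tfrac14\cos(\theta-\phi)+\tfrac1{16}\sin(2\theta-\phi)\cos\tau .
$$
Since $|H_\phi|<T$, the function $(T+yH_\phi)/(2nn')$ is a positive probability mass function of $(a,b,y)$, where $y=\pm1$. The conditional mean of $y$ is $H_\phi/T$, and
$$
\frac{H_0}T=\frac{\cos\theta}4,\qquad\frac{H_{\pi/2}}T=\frac{\sin\theta}4-\frac{\cos\tau}{16\,T}. \tag{A.7}
$$

We claim that $\Pi_3$, formed on this finite group, does not depend on $\phi$. The frequencies of $T$ are $(0,0)$ and $(\pm1,\pm1)$. Those of $H_\phi$ are $(\pm1,0)$ and $(\pm2,\pm1)$. Changing $0$ to $\phi$ leaves the former coefficients unchanged and multiplies the latter, at frequency $(k,l)$, by $e^{-\mathrm i\phi\operatorname{sgn}k}$. By the finite-group version of (1), it suffices to show that these multipliers have product 1 over any three listed frequencies that sum to zero. Because $n,n'\ge7$, such a sum is zero in $\mathbb Z^2$.

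If one frequency is zero, then the other two are opposite, and the product is 1. Suppose that none is zero. They cannot all be of the form $(\pm1,0)$, by parity. Since the second coordinates sum to zero, exactly one has that form. The other two have first coordinates of opposite parity. The three first coordinates are therefore $\pm(1,1,-2)$, and the multipliers are $e^{\mp\mathrm i\phi}$, $1$, and $e^{\pm\mathrm i\phi}$. This proves the claim.

*Step 2: A periodic family.* Choose distinct primes $n_1,\dots,n_p\ge7$, with product $N$, and distinct primes $n_1',\dots,n_p'>N^{p-1}$. Let $M=N\prod_jn_j'$. For the full family, take
$$
L=\{k\in\mathbb Z^p:k_1\equiv\dots\equiv k_p\pmod N\}.
$$
For the family with positive density, take $L=\mathbb Z^p$. In both cases the homomorphism
$$
L/M\mathbb Z^p\to\prod_j(\mathbb Z_{n_j}\times\mathbb Z_{n_j'}),\qquad k\mapsto(k_1\bmod n_j,\ k_j\bmod n_j')_{j\le p},
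$$
is onto, by the Chinese remainder theorem.

Write $\theta_j=2\pi k_1/n_j$ and $\tau_j=2\pi k_j/n_j'$. Let $\phi_j=\pi/2$ for $j\in I$, and $\phi_j=0$ otherwise. Define a probability mass function on $\mathbb Z_M^p\times\{\pm1\}^p$ by
$$
Q_I(k,y)\propto\mathbf 1(k\in L)\prod_j\big\{T(\theta_j,\tau_j)+y_jH_{\phi_j}(\theta_j,\tau_j)\big\}.
$$
Its normalizing constant and its marginal in $k$ do not depend on $I$. Neither do the sums
$$
\sum_{k\in\mathbb Z_M^p}\ \prod_{a=1}^3Q_I(k+d^{(a)},y^{(a)}),\qquad d^{(1)}=0. \tag{A.8}
$$
Indeed, they vanish unless $d^{(2)},d^{(3)}\in L$. In that case, since the fibers of the homomorphism have equal size, they are a fixed multiple of the product of the corresponding sums for the $p$ blocks, to which Step 1 applies.

*Step 3: The envelope.* We use the classical infinite product of Ingham (1934). Let $c_m=c/(m\log^2m)$ for $m\ge2$, with $c>0$ chosen so that $\sum c_m<\pi/(3M)$, and let
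$$
\chi(x)=\prod_{m\ge2}\frac{\sin(c_mx)}{c_mx}.
$$
Then $\chi^2$ is the characteristic function of a continuous density with compact support in $(-2\pi/(3M),2\pi/(3M))$. Counting the factors with $c_m|x|\ge e$ shows that $|\chi(x)|\le\exp(-c'|x|/\log^2|x|)$ for large $|x|$ and some $c'>0$.

Convolve the sequence $\chi(k)^2$, $k\in\mathbb Z$, with $2^{-|k|}$ and normalize. The result is a positive, even probability mass function $\gamma$ with $\sum_k\gamma(k)e^{|k|^\alpha}<\infty$ for every $0<\alpha<1$. Modulo $2\pi$, its Fourier series has compact support in the same interval.

It follows that the Fourier series of
$$
k^m\gamma(k)\quad(m\ge0)\qquad\text{and}\qquad\gamma(k)\gamma(k+d)\gamma(k+d')\quad(d,d'\in\mathbb Z) \tag{A.9}
$$
vanish at $2\pi l/M$ for $l=1,\dots,M-1$. Each sequence in (A.9) therefore has the same sum over every residue class modulo $M$.

Put $\Gamma(k)=\prod_j\gamma(k_j)$, and let $(K,\xi)$ have probability mass function $M^p\Gamma(k)Q_I(k,y)$ on $\mathbb Z^p\times\{\pm1\}^p$. By the property just noted, the masses of its $\Pi_3$ equal (A.8) multiplied by
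$$
M^{2p}\sum_{k\in\mathbb Z^p}\prod_{a=1}^3\Gamma(k+d^{(a)}).
$$
So they do not depend on $I$. Let $U$ be uniform on $[-1/2,1/2]^p$ and $J$ uniform on $\{1,\dots,p\}$, independently of each other and of $(K,\xi)$. Set
$$
X=(K+U)/\sigma,\qquad Y_I=\xi_J,\qquad\sigma^2=\sum_kk^2\gamma(k)+1/12 .
$$
The law of $X$ does not depend on $I$, and part d holds.

Given $K\bmod M$, the coordinates of $K$ are independent. By (A.9), each has the same moments as $\gamma$, whatever the residues. This gives part c, $E(X)=0$, and $\operatorname{var}(X)=I_p$. The rest of part a follows from $\Pr(K=k)\le M^p\Gamma(k)$.

*Step 4: The central spaces.* The support of $K$ is $L$, and on it
$$
m(k):=E(Y_I|K=k)=p^{-1}\sum_j(H_{\phi_j}/T)(\theta_j,\tau_j).
$$
By (A.7), $m$ depends only on $k_1\bmod N$ and on the coordinates in $I$. In the full family, any coordinate determines $k_1\bmod N$. In the other family, $1\in I$. Thus $\mathcal S_I$ is a dimension reduction space in both cases.

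At points $k\in N\mathbb Z^p$, every $\theta_j$ is zero modulo $2\pi$, so
$$
m(k)-m(0)=\frac1{16p}\sum_{j\in I}(1-\cos\tau_j). \tag{A.10}
$$
If $L=\mathbb Z^p$, take $k=Ne_j$ for $j\in I$. Then (A.10) is positive, and Lemma 1c proves part b.

For the full family, suppose that a dimension reduction space $\mathcal V$ omits $e_j$ for some $j\in I$. Choose $d\perp\mathcal V$ with $d_j=1$. By Dirichlet's simultaneous approximation theorem, there are an integer $1\le a\le N^{p-1}$ and a vector $z\in\mathbb Z^p$ with $z_j=a$ and $\|z-ad\|_\infty<1/N$. Both $0$ and $Nz$ lie in $L$, and $\|Nz-Nad\|_\infty<1$. Lemma 1b gives $m(Nz)=m(0)$. But the prime $n_j'$ divides neither $N$ nor $a$, so (A.10) is positive at $Nz$. This contradiction shows that $\mathcal S_I\subset\mathcal V$, which proves part b.

### Proof of Corollary 1

The law of $\widehat P$ does not depend on $I$, and $\|\widehat P-P_I\|^2=2q-2\operatorname{tr}(\widehat PP_I)$. The average of $P_I$ over $|I|=q$ is $(q/p)I_p$, so the average risk is $2q(1-q/p)$. A uniformly random projection has mean $(q/p)I_p$ and attains this risk for every $I$.

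If the sets must contain 1, then the average of $P_I$ has one eigenvalue 1 and all others equal to $(q-1)/(p-1)$. The average trace is therefore at most $1+(q-1)^2/(p-1)$, which gives the second bound.

### Proof of Theorem 3

*Part a.* Fix $A$ and $t$, and let $G(d)=\int W_{A,d}(x)e^{\mathrm it^Tx}dx$. Since $f,f_A\in L_2$ and translation is continuous in $L_2$, the function $W_{A,d}$ is integrable and $G$ is continuous. For a ball $B$, put
$$
\zeta_{ab}=\{\mathbf 1(Y^{(a)}\in A)-\mathbf 1(Y^{(b)}\in A)\}\,\mathbf 1(X^{(b)}-X^{(a)}\in B).
$$
Then $E[\zeta_{12}\exp(\mathrm it^TX^{(1)})]=\int_BG$. By independence,
$$
\Big|\int_BG\Big|^2=E\big[\zeta_{12}\,\zeta_{34}\exp\{\mathrm it^T(X^{(1)}-X^{(3)})\}\big].
$$
The right side is determined by $\Pi_4$. Divide by the squared volume of $B$ and shrink $B$ to $d$. This shows that $\Pi_4$ determines $|G(d)|$ for every $A$, $t$, and $d$. Hence it determines whether $W_{A,d}=0$ almost everywhere, and Lemma 1a applies.

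*Part b.* Let primes refer to the second regression, and write $\varphi=\varphi_{\mathbb R}$. By (1), near the origin the ratio $u=\varphi'/\varphi$ is continuous, has modulus one, and satisfies $u(s+t)=u(s)u(t)$. Hence $u(t)=e^{\mathrm ia^Tt}$ near the origin for some $a$. The identity $\varphi_A'\overline{\varphi'}=\varphi_A\overline\varphi$ then gives $\varphi_A'(t)=e^{\mathrm ia^Tt}\varphi_A(t)$ there. A finite measure with an exponential moment is determined by its Fourier transform near the origin. So $(X',Y')$ and $(X+a,Y)$ have the same law.

*Part c.* Put
$$
b(d)=\int f(x)f(x+d)\,dx,\qquad h(d)=\int\{m(x+d)-m(x)\}^2f(x)f(x+d)\,dx .
$$
Both are continuous, because $f$ is bounded, $m^2f\in L_1$, and $mf\in L_2$. The measure $B\mapsto E[(Y-\widetilde Y)^2\mathbf 1(\widetilde X-X\in B)]$ has density $h+2\operatorname{var}(\varepsilon)\,b$, and $\widetilde X-X$ has density $b$. Since $h(0)=0$ and $b(0)>0$, the distribution $\Pi_2$ determines $\operatorname{var}(\varepsilon)$, and hence $h$. Because $f>0$, we have $h(d)=0$ exactly when $m(x+d)=m(x)$ almost everywhere. By Lemma 1a, $\mathcal V$ is a dimension reduction space if and only if $h$ vanishes on $\mathcal V^\perp$.
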